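\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\li}{\mathrm{Linear}}
\DeclareMathOperator{\Softmax}{Softmax}

\title{\bfseries In-Context Algorithm Emulation with Zero-Sum Values:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
We give a one-page proof of the emulation theorem of Hu, Liu, Zhang and Liu:
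one frozen two-layer softmax attention network approximates every bounded attention head whose weights are written in its prompt.
We use their prompt and their architecture.
The original proof makes softmax sharp and looks up inner products on a grid, which it spreads over more heads as the error shrinks.
We make softmax nearly uniform.
If the values of a head sum to zero, its leading term is then a matrix product, and centering one block of the prompt supplies such values.
The proof consists of one elementary limit and uniform continuity.
On two or more tokens of dimension $d$, the first layer has $d$ heads at every accuracy.
The same limit proves the alternative formulation of the theorem with one head per layer.

\textbf{Keywords:} In-Context Learning, Algorithm Emulation, Softmax Attention, Linearization

\section{Introduction}

We show that prompt-programmability of softmax attention follows from the derivative of the exponential at zero.
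The result in question is the main theorem of \citet[Theorem~4.1]{hu2025context}.
A prompt holds data $X$ and the weights $W_K,W_Q,W_V$ of a target head.
Two attention layers, fixed before the prompt is seen, must approximate
\[
W_VX\Softmax\big((W_KX)^\top W_QX\big).
\]
The second layer does this exactly once it is handed $W_KX$, $W_QX$ and $W_VX$.
So the theorem rests on one question: how does a softmax layer multiply two parts of its own input?

Earlier work offers two answers.
The first is interpolation \citep{hu2025universal}, which is the route of \citet{hu2025context}.
It discretizes each inner product, approximates hardmax by softmax, divides the grid among many heads, and checks by cases that neighboring heads fit together.
The second is linearization: small logits turn softmax into a constant plus a linear term.
The constant dominates, and earlier constructions remove it with feed-forward layers or additional attention \citep{giannou2023looped,von2023transformers,ching2026efficient}.

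We take the second route and observe that, on this prompt, no removal step is needed.
Token $j$ carries both the weight vector $w$ and its multiple $(j-1)w$.
A fixed linear map therefore produces $(j-1-\frac{n-1}{2})w$, and these vectors sum to zero over the $n$ tokens.
Used as values, they annihilate the constant.

\textbf{Contributions.}
\begin{itemize}
\item \textbf{A Short Proof at Full Strength.}
We prove the emulation theorem uniformly over bounded data and weights (Theorem~\ref{thm:main}).
The proof has no grid, hardmax approximation or analysis of head boundaries, and it quotes no result about attention.
\item \textbf{One Lemma for Both Formulations.}
The alternative formulation \citep[Theorem~4.2]{hu2025context} originally has a separate proof with $3n$ heads.
We obtain it from the same lemma with one head (Theorem~\ref{thm:alt}).
\item \textbf{A Size Independent of the Accuracy.}
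To lower the error we change one scalar and add no heads.
\end{itemize}

\textbf{Organization.}
Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proofs} proves them in full.
Appendix~\ref{app:extra} holds supplementary facts that the proofs do not use.

\textbf{Related Work.}
Appendix~\ref{app:related} records what we take from earlier papers.

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $e_h$ for a standard basis vector and $\one$ for an all-ones vector.
Semicolons stack blocks vertically.
The norm $\|\cdot\|_\infty$ is the largest absolute entry.
Tokens are columns.
Softmax acts on each column $s$ by $\Softmax(s)=\exp(s)/(\one^\top\exp(s))$, where $\exp$ is entrywise.

\section{Preliminaries: Attention Layers and Target Heads}
\label{sec:prelim}

\textbf{Softmax Attention.}
We work in the model of \citet[Definition~2.1]{hu2025context}, which has no residual connection, normalization or feed-forward block.
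The letter $A$ marks weights of the emulator and $W$ marks weights of the target.

\begin{definition}[Attention Layer]
An $H$-head attention layer maps a sequence $Z$ of $N$ tokens to
\[
\Attn(Z)=\sum_{h=1}^H A_V^{(h)}Z\,\Softmax\big((A_K^{(h)}Z)^\top A_Q^{(h)}Z\big)\,A_O^{(h)},
\qquad A_O^{(h)}\in\R^{N\times N'}.
\]
We write $\Attn_m$ for a multi-head layer and $\Attn_s$ when $H=1$.
\end{definition}

\textbf{The Target Head.}
For a matrix split into three row blocks, the first two of equal height, put
\[
\Phi([K;Q;V]):=V\Softmax(K^\top Q).
\]
The map $\Phi$ is continuous.
It is also a single-head layer: $A_K,A_Q,A_V$ select the three blocks and $A_O=I$.

Let $X\in\R^{d\times n}$, $W_K,W_Q\in\R^{d_k\times d}$ and $W_V\in\R^{d_v\times d}$.
Set $D:=2d_k+d_v$ and $W:=[W_K;W_Q;W_V]\in\R^{D\times d}$.
The target is
\begin{equation}\label{eq:target}
T_W(X):=W_VX\Softmax\big((W_KX)^\top W_QX\big)=\Phi(WX).
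\end{equation}

\textbf{Sequence-Wise Maps.}
Only the alternative formulation uses a further component, a fixed affine map $\li(Z)=\sum_i P_iZP_i'+P_0$.
These are the maps used in its original proof \citep[Section~B.6]{hu2025context}.
Every affine map between matrix spaces has this form.

\section{Prompt-Programmable Emulation with a Fixed Number of Heads}
\label{sec:results}

\subsection{Emulating an Attention Head}

We start from the prompt of \citet[Definition~4.1]{hu2025context}.

\begin{definition}[Weight-Encoding Prompt]
Let $w:=[\mathrm{vec}(W_K);\mathrm{vec}(W_Q);\mathrm{vec}(W_V)]$ and $r:=(0,1,\dots,n-1)^\top$.
The prompt is
\[
X_p:=[\,X;\ wr^\top;\ w\one^\top;\ I_n\,].
\]
\end{definition}

\begin{theorem}[Emulation of Attention; Theorem~4.1 of \citealp{hu2025context}]
\label{thm:main}
Fix $n,d,d_k,d_v\ge1$ and $B,\epsilon>0$.
There are layers $\Attn_m$ and $\Attn_s$ such that
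\[
\|\Attn_s\circ\Attn_m(X_p)-T_W(X)\|_\infty\le\epsilon
\qquad\text{whenever}\quad \|X\|_\infty,\|W\|_\infty\le B.
\]
For $n\ge2$, the first layer has $d$ heads with one-dimensional keys and queries, and every $A_O$ is $I_n$.
\end{theorem}

\begin{proof}
Section~\ref{sec:proof-main} gives the proof for $n\ge 2$.
The degenerate case $n=1$ closes Section~\ref{sec:proof-alt}.
\end{proof}

The second formulation drops the positional blocks from the prompt and allows a sequence-wise map.

\begin{theorem}[Alternative Formulation; Theorem~4.2 of \citealp{hu2025context}]
\label{thm:alt}
Fix $n,d,d_k,d_v\ge1$ and $B,\epsilon>0$.
Let the prompt $Z$ contain each entry of $X$ and $W$ at a prescribed position, for example $Z=[X;W_K^\top;W_Q^\top;W_V^\top]$ when $d_k=d_v=n$.
There are a map $\li$ and single-head layers $\Attn_1,\Attn_s$ such that
\[
\|\Attn_s\circ\Attn_1\circ\li(Z)-T_W(X)\|_\infty\le\epsilon
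\qquad\text{whenever}\quad \|X\|_\infty,\|W\|_\infty\le B.
\]
\end{theorem}

\begin{proof}
This is proved in Section~\ref{sec:proof-alt}.
\end{proof}

\begin{remark}[Relation to the Original Statements]
The networks depend only on the dimensions, $B$ and $\epsilon$.
The original proofs also use bounded data and weights, and a constant term in $\li$.
Neither can be dropped (Appendix~\ref{app:needed}).
The original form of Theorem~\ref{thm:alt} is a sum over $3n$ heads.
To recover it, give the other $3n-1$ heads zero values and note that $\Attn_s(0)=0$.
\end{remark}

\begin{remark}[Size and Equivariance]
The original proof of Theorem~\ref{thm:main} takes $n\ge3$ and uses $3d_k\lceil 2(b-a)/((n-2)\epsilon_0)\rceil$ heads.
Here $[a,b]$ contains the entries of $WX$, and $\epsilon_0$ is the error of the first layer.
Our $d$ heads serve for every accuracy, with weights of size $O(\epsilon^{-1/2})$.
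Their output is also exactly equivariant under permutations of the columns of $X$ (Proposition~\ref{prop:rate}).
\end{remark}

\subsection{Emulating a Library of Algorithms}

Because the network does not depend on $W$, it runs any algorithm that a bounded head implements.

\begin{corollary}[Algorithm Libraries; Corollary~4.2.1 of \citealp{hu2025context}]
Let $\mathcal X\subset\R^{d\times n}$ be bounded, and let $\mathcal A_0$ be a finite set of maps $\mathcal X\to\R^{d_v\times n}$.
Suppose each $a\in\mathcal A_0$ is uniformly within $\epsilon/2$ of some head $T_{W^a}$.
Then one network of either form above, prompted with $X$ and $W^a$, returns $a(X)$ within $\epsilon$ for all $a\in\mathcal A_0$ and $X\in\mathcal X$.
\end{corollary}

\begin{proof}
Pad the key and query matrices with zero rows to a common height, which changes no $T_{W^a}$.
Let $B$ bound $\mathcal X$ and every $W^a$, and apply either theorem with $\epsilon/2$.
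\end{proof}

\section{Proofs}
\label{sec:proofs}

Both theorems come from the following limit.

\begin{lemma}[Zero-Sum Values]
\label{lem:zero}
Let $V\in\R^{q\times N}$ satisfy $V\one=0$, and let $S\in\R^{N\times N}$.
Then, uniformly over bounded sets of such $V$ and $S$,
\[
\frac1t\,V\Softmax(tS)\longrightarrow\frac1N\,VS\qquad\text{as }t\to0.
\]
\end{lemma}

\begin{proof}
Let $s$ be a column of $S$. Since $V\one=0$,
\[
\frac1t\,V\Softmax(ts)=\frac{1}{\one^\top\exp(ts)}\;V\,\frac{\exp(ts)-\one}{t}.
\]
Uniformly for bounded $s$, we have $\one^\top\exp(ts)\to N$ and $(\exp(ts)-\one)/t\to s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Let $n\ge2$ and $t>0$.

\textbf{Step 1: Center the Positions.}
Let $\mu$ and $\sigma>0$ be the mean and standard deviation of the uniform distribution on $\{0,\dots,n-1\}$.
Then $c:=(r-\mu\one)/\sigma$ satisfies $c^\top\one=0$ and $c^\top c=n$.

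\textbf{Step 2: Use One Head per Column of $W$.}
For $h\in[d]$, let $E_h$ be the $0/1$ matrix that reads column $h$ of $W$ from $w$, so that $E_hw=We_h$.
Against the four blocks of $X_p$, choose $A_O^{(h)}=I_n$ and
\begin{align*}
A_K^{(h)}&:=[\,0,\ 0,\ 0,\ c^\top],
&\text{so that}\quad A_K^{(h)}X_p&=c^\top,\\
A_Q^{(h)}&:=[\,te_h^\top,\ 0,\ 0,\ 0\,],
&A_Q^{(h)}X_p&=t\,e_h^\top X,\\
A_V^{(h)}&:=\tfrac{1}{t\sigma}[\,0,\ E_h,\ -\mu E_h,\ 0\,],
&A_V^{(h)}X_p&=\tfrac1t\,We_hc^\top.
\end{align*}
The matrices on the left involve neither $X$ nor $W$.
Since $c^\top\one=0$, Lemma~\ref{lem:zero} applies to every head.
As $t\to0$, uniformly over $\|X\|_\infty,\|W\|_\infty\le B$,
\begin{equation}\label{eq:first}
\Attn_m(X_p)=\sum_{h=1}^d\frac1t\,We_hc^\top\Softmax(t\,ce_h^\top X)
\longrightarrow\sum_{h=1}^d We_h\,\frac{c^\top c}{n}\,e_h^\top X=WX.
\end{equation}

\textbf{Step 3: Apply $\Phi$.}
Take $\Attn_s:=\Phi$.
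We have $\|WX\|_\infty\le dB^2$, and $\Phi$ is uniformly continuous on the cube $\{Y:\|Y\|_\infty\le dB^2+1\}$.
By \eqref{eq:first} and \eqref{eq:target}, $\Attn_s\circ\Attn_m(X_p)\to\Phi(WX)=T_W(X)$ uniformly.
Fix $t$ so small that the error is at most $\epsilon$.
\qed

\begin{remark}[One Head per Row]
One may instead give head $h\in[D]$ the keys $W^\top e_hc^\top$, queries $tX$ and values $t^{-1}e_hc^\top$.
Its limit is $e_he_h^\top WX$, and these again sum to $WX$.
So $\min\{d,D\}$ heads suffice.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:alt}}
\label{sec:proof-alt}

\textbf{Step 1: Multiply with One Head.}
For $M\in\R^{q\times d}$, put $N:=q+n$ and
\[
L_t(M,X):=
\begin{bmatrix}
M^\top&0\\
0&tX\\
\frac Nt I_q&-\frac{N}{tn}\one_q\one_n^\top
\end{bmatrix},
\qquad
O:=\begin{bmatrix}0_{q\times n}\\ I_n\end{bmatrix}.
\]
Read the three row blocks as keys, queries and values.
The values are $V/t$ and the logits are $tS$, where
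\[
V=N\big[\,I_q,\ -\tfrac1n\one_q\one_n^\top\big],
\qquad
S=\begin{bmatrix}0&MX\\0&0\end{bmatrix}.
\]
Since $V\one=0$, Lemma~\ref{lem:zero} gives, uniformly for bounded $M$ and $X$,
\begin{equation}\label{eq:onehead}
\Phi(L_t(M,X))\,O\longrightarrow\tfrac1N\,VSO=MX.
\end{equation}

\textbf{Step 2: Apply $\Phi$.}
The map $\li(Z):=L_t(W,X)$ is affine in $Z$, and $\Attn_1:=\Phi(\cdot)\,O$ is a single head.
By \eqref{eq:onehead}, $\Attn_1\circ\li(Z)\to WX$ uniformly.
Step~3 of Section~\ref{sec:proof-main} now applies unchanged.
\qed

\textbf{The Case $n=1$ of Theorem~\ref{thm:main}.}
Here $T_W(X)=W_VX$ and $X_p=[X;0;w;1]$.
Column $h$ of $L_t(W_V,X)$ is affine in $(X,w)$, so it equals $A_V^{(h)}X_p$ for a fixed matrix $A_V^{(h)}$.
Softmax of a single logit is $1$.
With $A_O^{(h)}=e_h^\top$ for $h\in[d_v+1]$, the first layer thus outputs $L_t(W_V,X)$ exactly.
Take $\Attn_s:=\Phi(\cdot)\,O$ and apply \eqref{eq:onehead}.
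\qed

\section{Discussion and Conclusion}

Both formulations of prompt-programmable emulation reduce to Lemma~\ref{lem:zero}.
We do not revisit the task-specific results of \citet[Section~3]{hu2025context}, on which neither formulation depends.

\textbf{Mechanism.}
A data coordinate tilts an almost uniform attention pattern toward earlier or later tokens.
The values vary linearly with position, with slope proportional to a column of $W$.
To first order, their weighted average is that column times the coordinate.

\textbf{Implications.}
Emulation needs neither large gaps between logits nor more heads at higher accuracy.
Our construction does rely on cancellation among values of size $1/t$, and the guarantees are for real arithmetic, as are the original ones.
We make no claim that trained models use this mechanism.

\appendix

\section{Related Work}
\label{app:related}

\subsection{Closest Work}

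\textbf{In-Context Emulation.}
The theorems, the prompt, and the plan of computing $WX$ and then applying $\Phi$ are due to \citet{hu2025context}.
Their first layer refines the interpolation method of \citet{hu2025universal}.
Lemma~\ref{lem:zero} and Section~\ref{sec:proof-main} take the place of their Lemmas~B.1--B.3, Theorem~B.1 and Section~B.5.
Section~\ref{sec:proof-alt} takes the place of their Section~B.6.

\textbf{Linearized Softmax.}
Multiplying by linearizing softmax is not our idea.
\citet[Appendix~A.4]{giannou2023looped} use it in a two-layer block with feed-forward sublayers and a purpose-built input.
\citet[Appendix~A.9]{von2023transformers} cancel the offset in the Taylor expansion with a second head.
\citet{ching2026efficient} approximate linear attention by two softmax layers followed by feed-forward layers.
\citet{lu2026zeros} change the architecture so that the uniform term is subtracted from the attention weights.
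Lemma~\ref{lem:zero} is a form of the same expansion.
Our addition is the choice of heads in Section~\ref{sec:proofs}, which fits the whole multiplication into one unmodified attention layer on the given prompt.

\subsection{Wider Context}

\textbf{Other Fixed Simulators.}
\citet{liu2026fixed} simulate Transformers exactly with a fixed network and an embedding matrix that depends on the target.
For one head this is essentially the identity \eqref{eq:target}: the embedding performs the product that our frozen layer has to compute.
\citet{dutta2025existence} simulate attention using hard attention and feed-forward networks.
\citet{hu2026context} extend in-context emulation to continuous sequence maps and to compositions.
We know that paper only from its abstract and make no comparison with its proofs.

\textbf{Products from Taylor Expansions.}
Shrinking the input of a smooth nonlinearity and enlarging its output is a familiar way to multiply with a network of fixed size; see \citet{lin2017why}.

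\section{Proofs of Supplementary Claims}
\label{app:extra}

\subsection{Exact Output and an Explicit Scale}

\begin{proposition}
\label{prop:rate}
Let $n\ge2$ and $g(u):=c^\top\Softmax(uc)$.
The network of Section~\ref{sec:proof-main} outputs exactly $T_W(\widetilde X)$, where $\widetilde X_{hi}:=g(tX_{hi})/t$.
In particular, it is equivariant under permutations of the columns of $X$.
Put $R:=dB^2$ and $C:=6dB^4\big(1+d_kR(2R+1)\big)$.
If $Ct^2\le1$, the error is at most $Ct^2$.
If $t\le1$, all weights are at most $2/t$ in absolute value.
\end{proposition}

\begin{proof}
In \eqref{eq:first}, column $i$ of head $h$ is $We_h\,g(tX_{hi})/t$.
So the first layer outputs $W\widetilde X$ and the second outputs $T_W(\widetilde X)$.
Both $X\mapsto\widetilde X$ and $T_W$ commute with column permutations.

We have $\mu=(n-1)/2$ and $\sigma^2=(n^2-1)/12$.
Hence $1/\sigma\le2$ and $|c_j|\le\mu/\sigma<\sqrt3$, which bounds the weights.

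The entries of $c$ are symmetric about zero, so $g$ is odd.
Let $m_2,m_4$ be the central moments of the entries of $c$ under the probabilities $\Softmax(uc)$.
As $g$ is the derivative of $\log\sum_j\exp(uc_j)$, we have $g'=m_2$ and $g'''=m_4-3m_2^2$.
In particular $g'(0)=1$.
Also $m_2\le3$ and $m_4\le12m_2$, so $|g'''|\le36$.
Taylor's theorem gives $|g(u)-u|\le6|u|^3$, and hence
\[
\|W\widetilde X-WX\|_\infty\le\eta:=6dB^4t^2\le Ct^2\le1 .
\]
Each logit of the second layer therefore moves by at most $d_k(2R+1)\eta$.
For a row $v^\top$ of $W_VX$, the derivative of $\theta\mapsto v^\top\Softmax(s+\theta\delta)$ is the covariance of $v$ and $\delta$ under $\Softmax(s+\theta\delta)$.
Its absolute value is at most $R\|\delta\|_\infty$.
So changing the logits costs at most $Rd_k(2R+1)\eta$.
Changing the values then costs at most $\eta$, because softmax columns are probability vectors.
The two costs add up to $Ct^2$.
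\end{proof}

\subsection{The Hypotheses Are Needed}
\label{app:needed}

\textbf{Boundedness.}
Softmax columns are probability vectors, so the output of a fixed network grows at most linearly in the size of its input.
Take $W_K=W_Q=0$, and let every entry of $W_V$ and $X$ equal $\lambda$.
As $\lambda\to\infty$ the output is $O(\lambda)$, while every entry of $T_W(X)$ is $d\lambda^2$.

\textbf{The Constant Term in $\li$.}
Every attention layer is an odd function of its input.
Without constant terms, any network of the alternative form is therefore odd in $Z=[X;W_K^\top;W_Q^\top;W_V^\top]$.
But $T_{-W}(-X)=T_W(X)$.
So the error at $Z$ or at $-Z$ is at least $\|T_W(X)\|_\infty$, which is $dB^2$ in the example above with $\lambda=B$.

\end{document}
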